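\documentclass[10pt, a4paper]{amsart}
\usepackage{amsmath, amssymb, mathtools, enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\quan}{\mathfrak q}
\newcommand{\Let}{\coloneqq}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[Undecidability of mean-square boundedness]{On the undecidability of mean-square boundedness under radially quantized observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A discrete-time integrator in $\R^d$ with standard Gaussian noise is controlled by $u=-\quan(x)$, where the quantizer $\quan$ has finitely many conic bins and nonzero values of equal norm. The loop is mean-square bounded if the maximal angle between $x$ and $\quan(x)$ is less than $\pi/2$. We prove that for every $d\ge6$ and rational $\varepsilon>0$, deciding mean-square boundedness for rational polyhedral quantizers of maximal angle less than $\pi/2+\varepsilon$ is $\Sigma^0_2$-complete, and hence strictly harder than the halting problem.
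\end{abstract}

\maketitle

\section{Introduction and Result}

We study the linear system
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\in\Nz,\tag{$\ast$}
\end{equation}
with a deterministic initial state $x_0\in\R^d$, when the controller sees only a quantized direction $\quan(x_t)$ of the state. Let $A$ be orthogonal, and let $\mathcal R\Let\begin{pmatrix}A^{\kappa-1}B&\cdots&AB&B\end{pmatrix}$ have rank $d$ and pseudoinverse $\mathcal R^+$. Chatterjee, Hokayem, Ramponi and Lygeros \cite{CHRL} introduced the bounded policy
\begin{equation}\label{e:policy}
\begin{pmatrix}u_{\kappa t}\\ \vdots\\ u_{\kappa(t+1)-1}\end{pmatrix}=-\mathcal R^+A^\kappa\quan(x_{\kappa t}).
\end{equation}
They showed that it gives $\sup_t\EE\norm{x_t}^2<\infty$ when the maximal angle between $x$ and $\quan(x)$ is less than $\pi/4$ and the values of $\quan$ are large compared with the noise.

That condition is only sufficient, and we ask for an exact one. Given the bins and the values of $\quan$, can one tell whether the loop is mean-square bounded? We show that one cannot, even for $A=B=I$. We also find the angle at which this phenomenon begins and the exact degree of unsolvability.

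Undecidability is familiar for deterministic dynamics. It holds for reachability under piecewise constant vector fields \cite{AMP} and for stability of piecewise affine maps \cite{BBKPT}. Gamarnik's theorem on the stability of homogeneous random walks in an orthant \cite{Gam} is the closest to ours, but its hard instances are also deterministic. Simulations that tolerate small bounded perturbations are given in \cite{GCB}, and the second level of the arithmetical hierarchy appears in \cite{AC} for Turing machines in the limit of vanishing noise. On bounded state spaces, noise of fixed intensity tends to destroy computation and to make long-run behavior computable \cite{BGR, MS}. We know of no earlier undecidability theorem for the stability of a linear system with nondegenerate Gaussian noise under a memoryless feedback with finitely many values.

\begin{assumption}\label{a:q}\mbox{}
\begin{itemize}[label=$\circ$, leftmargin=*]
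\item The map $\quan:\R^d\to\R^d$ is Borel and radial: $\quan(sx)=\quan(x)$ for all $s>0$.
\item It takes finitely many values, all of the same Euclidean norm $r>0$.\hfill$\diamondsuit$
\end{itemize}
\end{assumption}

Let $\varphi(\quan)$ be the supremum over $x\ne0$ of the angle between $x$ and $\quan(x)$. We call such a quantizer \emph{rational} if its values are rational vectors and $\quan(x)$ is determined by the signs of finitely many rational linear forms in $x$. It is then specified by a finite table.

A set of finite objects is $\Sigma^0_2$ if it has the form $\{e:\exists m\,\forall n\ Q(e,m,n)\}$ with $Q$ decidable. It is $\Sigma^0_2$-complete if, in addition, every $\Sigma^0_2$ set reduces to it by a computable map. Let $\mathcal W_e$ be the $e$th recursively enumerable set. Then $\{e:\mathcal W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete \cite[Chapter IV]{Soare}. Our result is as follows.

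\begin{theorem}\label{t:main}
Consider \eqref{e:sys} under the policy \eqref{e:policy}, with quantizers satisfying Assumption \ref{a:q}.
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=2.2em]
\item Let the $w_t$ be independent, with mean zero and $\sup_t\EE\norm{w_t}^4<\infty$. If $\varphi(\quan)<\pi/2$, then $\sup_t\EE\norm{x_t}^2<\infty$, whatever the value of $r>0$.
\end{enumerate}
Now let $A=B=I$ and $\kappa=1$, so that $u_t=-\quan(x_t)$, and let the $w_t$ be independent with law $\mathcal N(0,I)$. Fix $d\ge6$ and a rational $\varepsilon>0$.
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=2.2em, start=2]
\item From $e$ one can compute a rational quantizer $\quan_e$ with $\varphi(\quan_e)<\pi/2+\varepsilon$ such that, for every positive multiple of $\quan_e$, every $x_0$ and every $p>0$,
\[
\sup_{t\in\Nz}\EE\norm{x_t}^p<\infty\quad\Longleftrightarrow\quad\mathcal W_e\text{ is finite}.
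\]
\item For $x_0=0$, the set of rational quantizers with $\varphi(\quan)<\pi/2+\varepsilon$ and $\sup_t\EE\norm{x_t}^2<\infty$ is $\Sigma^0_2$-complete.
\end{enumerate}
\end{theorem}

Part (i) is an elementary sharpening of \cite{CHRL}; for unquantized observations, arbitrarily small controls were shown to suffice in \cite{CRHL}. Its strict inequality is needed. For $A=B=I$ and $d\ge2$, the quantizer $(r\sgn x^{(1)},0,\dots,0)$ has angle $\pi/2$ and leaves the second coordinate uncontrolled. (Throughout, $\sgn0\Let1$.)

By (iii), the problem remains undecidable with an oracle for the halting problem, and neither the bounded nor the unbounded instances are recursively enumerable. So no class of finitely described, mechanically checkable Lyapunov functions can certify all the bounded instances. In \S\ref{s:fluid} we show that the associated noise-free differential inclusion does have a complete class of stability certificates.

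The idea behind (ii) is that noise lets a radial quantizer measure the size of the state. At distance $R$ from the origin, the relative effect of the noise over a time of order $R$ is $R^{-1/2}$. A coordinate that is set to zero and then amplified repeatedly therefore becomes visible after a number of amplifications proportional to $\log R$. We use it as a timer. A counter machine runs until the timer expires, which happens before the noise can corrupt the computation. The state then moves outward or inward as the machine directs, and the machine is restarted. The use of a clock to update registers in turn goes back to Branicky \cite{Bra}, and piecewise affine encodings of machines are standard \cite{KCG}.

\section{Proof of Theorem \ref{t:main}}

For part (i) we use the following form of \cite[Theorem 1]{PR}, as in \cite{CHRL}.

\begin{proposition}\label{p:PR}
Let $(\xi_t)$ be nonnegative and adapted to $(\mathfrak F_t)$. Suppose there are constants $b>0$, $m>2$ and $J,M<\infty$ such that $\xi_0\le J$ and, for all $t$,
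\[
\EE[\xi_{t+1}-\xi_t\mid\mathfrak F_t]\le-b\ \text{ on }\{\xi_t>J\},\qquad \EE\bigl[|\xi_{t+1}-\xi_t|^m\bigm|\mathfrak F_t\bigr]\le M.
\]
Then $\sup_t\EE\xi_t^p<\infty$ for $0<p<m-1$.
\end{proposition}

\begin{proof}[Proof of {\rm(i)}]
The samples $X_t\Let x_{\kappa t}$ satisfy $X_{t+1}=A^\kappa(X_t-\quan(X_t))+\bar w_t$, where the $\bar w_t$ are independent and centered, with bounded fourth moments. By Jensen's inequality, for $X_t\ne0$,
\begin{align*}
\EE\bigl[\norm{X_{t+1}}\bigm|X_0,\dots,X_t\bigr]&\le\bigl(\norm{X_t}^2-2r\norm{X_t}\cos\varphi(\quan)+C\bigr)^{1/2}\\
&\le\norm{X_t}-r\cos\varphi(\quan)+\frac{C}{2\norm{X_t}}.
\end{align*}
The increments of $\norm{X_t}$ are at most $r+\norm{\bar w_t}$ in modulus, so Proposition \ref{p:PR} applies with $m=4$. Between samples, the norm changes by at most a constant plus the norms of $\kappa$ noise vectors.
\end{proof}

It suffices to prove (ii) for $d=6$. Each further coordinate $y$ can be given the control $-\sgn y$. This preserves Assumption \ref{a:q} and the bound on the angle, and the argument above, with $m$ arbitrary, bounds all moments of $y$. Since $\quan$ is radial, multiplying it by a constant amounts to rescaling the state and the noise. We therefore construct $v=-\quan_e$ on $\R^6$ and study
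\[
x_{t+1}=x_t+v(x_t)+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I),
\]
for an arbitrary $\sigma>0$. From now on $|\cdot|$ is the maximum norm.

\subsection{The machine}
A two-counter machine has finitely many states and two counters $n_1,n_2\in\Nz$. In each state it either increments a counter, or tests a counter for zero and decrements it if it is positive. The next state depends on the present state and on the outcome of the test. Our machines start with empty counters and never halt. Each state carries a label $\pm1$, and $\lambda_k$ denotes the label of the state reached after $k$ steps.

\begin{lemma}\label{l:machine}
From $e$ one can compute a labeled two-counter machine with the following properties. If $\mathcal W_e$ is finite, then $\lambda_k=-1$ for all large $k$. If $\mathcal W_e$ is infinite, then there are infinitely many $n$ such that $\lambda_k=1$ for all $n\le k\le2^{n^2}$.
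\end{lemma}

\begin{proof}
Take a program with several counters that runs forever and enumerates $\mathcal W_e$ without repetition. Add a counter $m$. After each new element, let the program copy the current value of $m$ and then \emph{pause}, by computing $2^{2^{m^3}}$ from the copy. Increment $m$ after every instruction other than these increments and the instructions that make the copy. Label the instructions of the pause $1$, and all others $-1$. A pause that begins with the value $m$ is preceded by $O(m^2)$ instructions and lasts at least $2^{2^{m^3}}$ instructions.

Now apply Minsky's reduction to two counters \cite[Chapter 14]{Min}, which stores the counters as exponents of distinct primes. Each state inherits the label of the instruction that it simulates. The first $M$ instructions take $2^{O(M)}$ steps, so the pause begins at a step $n\le2^{O(m^2)}$. For large $m$ this gives $n^2\le2^{m^3}$.
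\end{proof}

Name the states by distinct nonzero integers $a$ whose signs are their labels. The \emph{case} of a configuration $(a,n_1,n_2)$ consists of $a$ and the list of counters that vanish. Number the cases by positive integers $\iota$, and choose an integer $N$ such that all $|a|,\iota\le N-2$. Encode the configuration by
\[
Y=(Y_1,Y_2)\Let\Bigl(\frac{a+2^{-n_1-1}}{N},\ 2^{-n_2-1}\Bigr).
\]
Then $|Y_1|\ge1/(2N)$, and $\sgn Y_1$ is the label. Since $2^{-n-1}$ is $\frac12$ for $n=0$ and lies in $[0,\frac14]$ otherwise, the codes of case $\iota$ lie in a closed rational rectangle $K_\iota\subset(-1,1)^2$, possibly degenerate. Distinct rectangles are at distance at least $1/(4N)$. On codes of case $\iota$, one step of the machine is
\[
Y\longmapsto\bigl(f_\iota(Y_1),g_\iota(Y_2)\bigr),
\]
where $f_\iota,g_\iota$ are rational affine maps with slopes in $\{\frac12,1,2\}$. Write $Y^k$ for the code after $k$ steps.

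\subsection{The quantizer}
Fix an integer $L\ge1000$ with $\arcsin(2/L)<\varepsilon$. Write $x=(c,z)$, where $c\in\R^2$ is the \emph{clock} and $z_1,\dots,z_4$ are the \emph{registers}. Put
\[
h\Let|c|,\qquad Z_i\Let Lz_i/h.
\]
Registers $1$ and $2$ hold the code, register $3$ is a buffer, and register $4$ is the timer.

The clock travels counterclockwise around a square. Let $P_j\Let(1,-1+j/4)$ for $0\le j\le8$, and
\[
P_9\Let(0,1),\quad P_{10}\Let(-1,1),\quad P_{11}\Let(-1,-1),\quad P_{12}\Let P_0.
\]
Put $\nu_j(c)\Let\det(P_j,c)$. \emph{Sector} $j$ is $\{\nu_{j-1}\ge0>\nu_j\}$, with indices modulo $12$; we assign $c=0$ to sector $1$. In sector $j$, the clock component of $v$ is the unit vector along $P_j-P_{j-1}$. There is one exception: in sector $9$, if $z_3\ge0$, it is
\begin{equation}\label{e:slant}
\bigl(-\tfrac45,\ \tfrac35\sgn z_1\bigr).
\end{equation}
By inspection, $\nu_j\ge\frac15$ on every clock velocity used in sector $j$ or $j+1$.

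Exactly one register component of $v$ is nonzero, and it equals $\pm L$. We say that this register is \emph{pushed}. If $|z|>h$, the first register of maximal modulus is pushed toward zero. If $|z|\le h$, the table below gives an instruction $Z_i\leftarrow T$. The target $T$ is clipped to $[-1,1]$, and register $i$ receives the velocity $L\sgn(T-Z_i)$.
\[
\begin{array}{c|l@{\qquad\quad}c|l}
\text{sector}&\text{instruction}&\text{sector}&\text{instruction}\\ \hline
1&Z_3\leftarrow(\iota+Z_2)/N&7&Z_3\leftarrow|Z_4|-1/32\\
2&Z_2\leftarrow f_\iota(Z_1)&8&Z_3\leftarrow\sgn Z_3\\
3&Z_1\leftarrow Z_2&9&Z_3\leftarrow\sgn Z_3\\
4&Z_2\leftarrow g_\iota(NZ_3-\iota)&10&Z_1\leftarrow Y^0_1\ \text{ if }z_3\ge0\\
5&Z_3\leftarrow16Z_4&11&Z_2\leftarrow Y^0_2\ \text{ if }z_3\ge0\\
6&Z_4\leftarrow Z_3&12&Z_4\leftarrow0\ \ \text{ if }z_3\ge0
\end{array}
\]
We call $Z_3\leftarrow\sgn Z_3$ the \emph{latch}. It is also the instruction in sectors $10$--$12$ when $z_3<0$. In sector $1$, $\iota$ is the case whose rectangle is within $1/(10N)$ of $(Z_1,Z_2)$. In sectors $2$ and $4$, $\iota=\lfloor NZ_3+\frac14\rfloor$. Where these rules give no case, $T=0$. At $x=0$ we give $v$ any of its other values.

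All values of $v$ are rational and have Euclidean norm $\sqrt{1+L^2}$. As $h$ is linear on each sector, all the rules are decided by signs of rational linear forms in $x$. Thus $\quan_e\Let-v$ is a rational quantizer. Moreover,
\begin{equation}\label{e:inward}
\text{a register with $|z_i|>h/L$ is never pushed away from zero.}
\end{equation}
Hence $\langle x,v(x)\rangle\le\norm c+h\le2\norm x$, and $\varphi(\quan_e)\le\pi/2+\arcsin(2/L)<\pi/2+\varepsilon$.

\subsection{Execution of the instructions}
Let $R$ be large and $\ell\Let\log R$. Constants may depend on $v$ and $\sigma$ but not on the initial state, and $\tO(X)$ stands for $O(\ell^CX)$ with some constant $C$. Put $W(s,t)\Let\sum_{s\le k<t}w_k$, and let $W_i(s,t)$ be its component along register $i$. Let $G_R$ be the event on which the following two properties hold.
\begin{enumerate}[label=(G\arabic*), leftmargin=3em]
\item $|W(s,t)|\le\ell\sqrt{t-s}$ for all $0\le s<t\le R^2$.
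\item Every subinterval of $[0,R^2]$ of length $\ell^4$ contains a time $s$ such that $|W(s,t)|\le t-s$ for all $t\in[s,R^2]$.
\end{enumerate}
Then $\PP(G_R^c)\le1/R$ for large $R$. For (G1) this follows from a Gaussian union bound. Given (G1), the inequality in (G2) needs checking only for $t-s\le\ell^2$. The number $p_0\Let\PP(|W(0,t)|\le t\text{ for all }t)$ is positive, by the strong law and because any fixed number of initial increments can be small. Splitting an interval into disjoint windows of length $\lceil\ell^2\rceil$ bounds its probability of failure by $(1-p_0)^{\ell^2/2}$, and a union bound finishes the argument.

The rest of this subsection is deterministic. We work on $G_R$, at times up to $R^2/2$, with $R/100\le h\le100R$.

A \emph{passage} through sector $j$ starts with the clock in that sector and ends when $\nu_j(c)\ge0$ for the first time. In sectors $j-1$ and $j$, the form $\nu_{j-1}$ has drift at least $\frac15$. By (G1), the clock therefore lies in sector $j$ at all steps of the passage except possibly the first $O(\ell^2)$. Those exceptional steps move each coordinate by $O(\ell^2)$. Summing the velocities and using (G1) again gives the following facts.
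\begin{itemize}[label=$\circ$, leftmargin=*]
\item The passage lasts $O(R)$ steps. It ends with $0\le\nu_j(c)\le O(\ell)$, and passage $j+1$ starts there. We call a passage \emph{full} if it starts with $\nu_{j-1}(c)=O(\sqrt R)$. A full passage lasts at least $h/5$ steps.
\item Except when \eqref{e:slant} is used in passage $9$, the radius $h$ changes by $\tO(\sqrt R)$, and a full passage lasts $h|P_j-P_{j-1}|+\tO(\sqrt R)$ steps.
\item During passage $9$, the ratio of $h$ to its starting value stays in $[\frac14-o(1),\frac74+o(1)]$. If the passage is full and uses \eqref{e:slant} with $\sgn z_1$ constant, the final ratio is $1+\frac34\sgn z_1+o(1)$.
\end{itemize}

We also need a tracking estimate. Let $\psi$ belong to a fixed finite list of linear forms on $\R^6$. Suppose that, for $s\le k<t$, we have $\psi(v(x_k))\le-L/2$ whenever $\psi(x_k)>0$. Then
\begin{equation}\label{e:track}
\psi(x_t)\le\max\bigl\{0,\ \psi(x_s)-L(t-s)/4\bigr\}+O(\ell^2).
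\end{equation}
To see this, sum the increments from the last time at which $\psi\le0$, or from $s$ if there is none, and use $\sup_n(C\ell\sqrt n-Ln/4)=O(\ell^2)$.

\begin{lemma}\label{l:passage}
Let a full passage start with $|Z|\le6$. In sectors $9$--$12$, suppose also that $|Z_3|\ge\frac12$ at the start. Then a single instruction $Z_i\leftarrow T$ is in force apart from the exceptional steps, and the following hold.
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=2em]
\item Between any two times $s<t$ of the passage, each register $i'\ne i$ changes by $W_{i'}(s,t)+O(\ell^2)$, which is $\tO(\sqrt R)$.
\item Suppose the instruction is not the latch. Let $\alpha$ be an affine function of $(Z_{i'})_{i'\ne i}$ from a fixed finite list, with $|\alpha|\le2$ at the start. If $T\le\alpha$ throughout, then $Z_i\le\alpha+\tO(1/R)$ at the end. The corresponding lower bound also holds.
\item Under the latch, $|Z_3|=1+\tO(1/R)$ at the end. If $|Z_3|\ge R^{-1/2}$ at the start, then $z_3$ keeps its sign.
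\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e:inward} and (G1), $|Z|\le30<L$ throughout, so the table applies. In sectors $9$--$12$ we argue up to the first change of sign of $z_3$; (a) or (c) then shows that there is none. Statement (a) is immediate. For (b), apply \eqref{e:track} to $\psi=\pm(z_i-h\alpha/L)$. This is a linear form on the sector, and its initial value is at most $9h/L$.

For (c), take a time $s$ as in (G2), after the exceptional steps and among the first $O(\ell^4)$ steps. Suppose that $z_3\ge0$ at time $s$; the other case is symmetric. Until it reaches $h/L$, the register is at least $(L-1)(t-s)$ at time $t$, so it keeps its sign. After that, \eqref{e:track} with $\psi=\pm(z_3-h/L)$ keeps it positive and gives its final value. If $|Z_3|\ge R^{-1/2}$ at the start, (G1) shows that $|z_3|$ loses at most $O(\ell^2)$ before it reaches $h/L$, so the sign never changes.
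\end{proof}

The first statement in (c) holds even when the latch starts at zero. The noise thus turns every borderline comparison into one of two definite outcomes.

A \emph{cycle} consists of the full passages $1,\dots,12$. Call a state \emph{ready} if
\[
c_1>0,\qquad0\le\nu_0(c)\le\sqrt h,\qquad|Z|\le2.
\]
Call it \emph{fresh} if, in addition, $|(Z_1,Z_2,Z_4)-(Y^0_1,Y^0_2,0)|\le h^{-9/20}$. In a ready state $|x|=h$.

Suppose that
\begin{equation}\label{e:tame}
|Z|\le1+o(1)\quad\text{at the start of passage }7.
\end{equation}
This holds in a cycle that begins in a ready state, by Lemma \ref{l:passage} with $\alpha=\pm1$, since passages $1$--$6$ address every register. After passage $8$ we have $Z_3=\pm1+o(1)$, and this sign persists to the end of the cycle. We call the cycle \emph{quiet} if the sign is negative, and an \emph{alarm} otherwise. Lemma \ref{l:passage} gives three further facts.
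\begin{enumerate}[label=(C\arabic*), leftmargin=3em]
\item The cycle is an alarm if $|Z_4|\ge1/25$ at the start of passage $7$. It is quiet if $|Z_4|\le1/50$ at that time.
\item In a quiet cycle, passages $7$--$12$ address only register $3$. The cycle ends in a ready state, and $h$ has changed by $\tO(\sqrt R)$.
\item An alarm ends in a fresh state, and $h$ has been multiplied by a factor in $[\frac14-o(1),\frac74+o(1)]$. If $Z_1=Y_1^k+o(1)$ after passage $8$, the factor is $1+\frac34\lambda_k+o(1)$.
\end{enumerate}

\subsection{The timer}
The next proposition shows that the radial motion at scale $R$ is governed by the labels $\lambda_k$ with $k$ comparable to $\log R$.

\begin{proposition}\label{p:round}
The following hold whenever $R\Let|x_0|$ is sufficiently large.
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=2em]
\item With probability at least $1-1/R$, within $O(R)$ steps the state either satisfies $|x_t|\le R/2$ or is ready with $R/40\le h\le4R$.
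\item If $x_0$ is ready, then with probability at least $1-R^{-1/5}$, within $O(R\log R)$ steps the state is fresh with $R/5\le h\le2R$.
\item If $x_0$ is fresh, then {\rm(b)} holds with the additional requirement that
\[
\Bigl|\frac hR-1-\frac34\lambda_k\Bigr|\le\frac1{20}\quad\text{for some $k$ with}\quad\frac{\log_2R}{10}\le k\le\frac{\log_2R}{4}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We work on $G_R$, where the noise summed over any $O(R)$ consecutive steps is $o(R)$.

(a) As long as $|z|>h$ and $|x|>R/2$, each step pushes a register of modulus greater than $R/2$ toward zero. No register can receive more than $R/L$ such pushes. So within $4R/L$ steps, either $|x|\le R/2$, or $|z|\le h$ with $R/2\le h\le1.01R$.

In the second case, let the clock finish passage $12$, and let $h'$ be its radius at that time. By \eqref{e:inward} and the bounds for passage $9$, we then have $|z|\le5h'$. During the next six passages $h=h'+o(R)$. Call a register \emph{tame} from the first time in these passages at which $|z_i|\le h/L$. By \eqref{e:inward}, a register receives at most $6h'/L$ pushes before it becomes tame, and it satisfies $|Z_i|\le1+o(1)$ afterwards.

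Suppose that some register is still not tame at the end of a passage that addresses it. Then every nonexceptional step of that passage pushes a register that is not tame. This is impossible, since $24h'/L<h'/10$. Hence \eqref{e:tame} holds, and the cycle ends in a ready state. At most two passages through sector $9$ have occurred, which gives the bounds on $h$.

(b) Let $K\Let\lfloor\frac14\log_2R\rfloor$. By (C2) and (C3), it suffices to bound the probability that $G_R$ holds and the first $K$ cycles are all quiet. Assume that this event occurs.

Let $s_k$ and $t_k$ be the ends of passages $5$ and $6$ in cycle $k$, and let $\eta_k$ be the value of $z_4$ at time $s_k$. By (C1), the targets of these two passages are not clipped for $2\le k\le K$. Lemma \ref{l:passage}(a),(b) therefore gives
\begin{equation}\label{e:timer}
\eta_{k+1}=16\eta_k+W_3(s_k,t_k)+W_4(t_k,s_{k+1})+\tO(1),\qquad2\le k<K.
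\end{equation}
The times $s_k$ and $t_k$ are within $\tO(\sqrt R)$ of the deterministic times
\[
\bar s_k\Let\bigl\lfloor(8(k-1)+\tfrac54)R\bigr\rfloor,\qquad\bar t_k\Let\bigl\lfloor(8(k-1)+\tfrac32)R\bigr\rfloor.
\]
By (G1), substituting the deterministic times changes each noise sum by $\tO(R^{1/4})$.

Let $t_*\Let\lfloor3R\rfloor$, which lies between $t_1$ and $s_2$, and let $\eta_*$ be the value of $z_4$ at time $t_*$. Then $\eta_2=\eta_*+W_4(t_*,s_2)+\tO(1)$. Solving \eqref{e:timer}, we obtain
\[
16^{2-K}\eta_K=\eta_*+\Gamma+\tO(R^{1/4}),
\]
where
\[
\Gamma\Let W_4(t_*,\bar s_2)+\sum_{k=2}^{K-1}16^{1-k}\bigl(W_3(\bar s_k,\bar t_k)+W_4(\bar t_k,\bar s_{k+1})\bigr).
\]
Since $|\eta_K|\le R$ and $16^K\ge R/16$, the event under consideration implies $|\eta_*+\Gamma|=\tO(R^{1/4})$. Now $\eta_*$ and $\Gamma$ are defined on the whole probability space. There they are independent, and $\Gamma$ is Gaussian with variance at least $6\sigma^2R$. The event therefore has probability $\tO(R^{-1/4})$, which proves (b).

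(c) Let $k\le K$ be the index of the first alarm. As long as $j\le\min\{k,\frac1{10}\log_2R\}$, induction with Lemma \ref{l:passage} gives
\[
|Z_4|\le2\cdot16^jR^{-9/20}\le2R^{-1/20}
\]
after passage $6$ of cycle $j$. By (C1) these cycles are quiet, so $k>\frac1{10}\log_2R$.

Suppose that cycle $j\le k$ starts with $(Z_1,Z_2)$ within $\delta=o(1)$ of $Y^{j-1}$. Then passages $1$, $2$ and $4$ read the correct case $\iota$, and no target of passages $1$--$4$ is clipped. By Lemma \ref{l:passage}, these four passages apply $(f_\iota,g_\iota)$ with an error $\tO(R^{-1/2})$. Hence $(Z_1,Z_2)$ is within $2\delta+\tO(R^{-1/2})$ of $Y^j$ after passage $8$, and also at the end of the cycle if it is quiet. By induction, the error in cycle $k$ is at most $2^{K+1}R^{-9/20}\le2R^{-1/5}$. Now (C3) gives the claim.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of {\rm(ii)}]
Fix $p>0$. Suppose first that $\mathcal W_e$ is finite, so that $\lambda_k=-1$ for large $k$. Let $R=|x_0|$ be large. Using the strong Markov property, apply Proposition \ref{p:round}(a), then (b), and then (c) three times. Since $8\cdot0.3^3<\frac12$, with probability $1-O(R^{-1/5})$ the state reaches $\{|x|\le R/2\}$ by the time $T_R\Let\lceil CR\log R\rceil$.

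Let $\tau$ be the minimum of this hitting time and $T_R$, and let $m\Let p+2$. As $v$ is bounded, $\max_{t\le T_R}|x_t|$ has $L^{2m}$ norm $O(R\log R)$. By the Cauchy--Schwarz inequality, there is $R_1$ such that for all $R>R_1$,
\begin{gather*}
\EE|x_\tau|^m\le(R/2)^m+CR^{-1/10}(R\log R)^m\le\tfrac12R^m,\\
\EE\sum_{t<\tau}|x_t|^p\le C(R\log R)^{p+1}\le R^m.
\end{gather*}
Put $D\Let\{|x|\le R_1\}$ and $\gamma_n(x)\Let\EE_x[\,|x_n|^p;\ x_1,\dots,x_n\notin D\,]$. Iterating the two bounds gives $\sum_n\gamma_n(x)\le2|x|^m$ for $x\notin D$. Conditioning on the first step then shows that $\sum_n\gamma_n$ is bounded on $D$.

For $s\ge1$, the state $x_s$ has a density bounded by $(2\pi\sigma^2)^{-3}$. Decomposing at the last visit to $D$, we obtain, for every $x_0$ and $t$,
\[
\EE|x_t|^p\le\sum_n\gamma_n(x_0)+(2\pi\sigma^2)^{-3}\int_D\sum_n\gamma_n(x)\,\mathrm dx.
\]
The right-hand side is finite and does not depend on $t$.

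Suppose now that $\mathcal W_e$ is infinite, and fix $x_0$. Take a large $n$ as in Lemma \ref{l:machine}, and put $R\Let2^{10n}$ and $M\Let2^{2^{n^2}}$. The set of fresh states with $R\le h\le2R$ contains a unit cube, so $x_1$ lies in it with probability at least $\exp(-C2^{20n})$.

While $R\le h<M$, each application of Proposition \ref{p:round}(c) multiplies $h$ by at least $1.7$. The probabilities of failure sum to at most $\sum_{j\ge0}(1.7^jR)^{-1/5}\le\frac12$. So, with conditional probability at least $\frac12$, the state reaches $\{|x|\ge M\}$ within $O(M\log M)$ steps. With conditional probability at least $\frac12$, it then stays in $\{|x|\ge M/2\}$ for $\lfloor M/(4L)\rfloor$ further steps. Averaging over the first $O(M\log M)$ times gives
\[
\sup_t\EE|x_t|^p\ge\frac{\exp(-C2^{20n})\,M^p}{C\log M}.
\]
Since $\log_2M=2^{n^2}$, the right-hand side tends to infinity with $n$.
\end{proof}

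\begin{proof}[Proof of {\rm(iii)}]
Hardness follows from (ii) with $p=2$. For membership, let $\quan$ be rational. Then $x_t$ is a piecewise affine function of $(w_0,\dots,w_{t-1})$, whose rational polyhedral pieces can be computed, and $\norm{x_t}\le rt+\sum_{s<t}\norm{w_s}$. By numerical integration one can compute an integer $I(\quan,t)$ within $1$ of $\EE\norm{x_t}^2$. Mean-square boundedness is the statement $\exists m\,\forall t\ I(\quan,t)\le m$. Finally, $\cos\varphi(\quan)$ is computable by quantifier elimination over the reals, so the condition $\varphi(\quan)<\pi/2+\varepsilon$ is recursively enumerable.
\end{proof}

\section{The noise-free model}\label{s:fluid}

A usual way to prove stability of $x_{t+1}=x_t-\quan(x_t)+w_t$ is to discard the noise and study the large-scale limit
\begin{equation}\label{e:fluid}
\dot x\in-\bigcap_{\delta>0}\co\{\quan(y):\norm{y-x}\le\delta\}.
\end{equation}
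Stability of this model is a strictly easier problem.

\begin{proposition}
The set of rational quantizers for which the origin is globally asymptotically stable for \eqref{e:fluid} is recursively enumerable.
\end{proposition}

\begin{proof}
Call $y_0,\dots,y_{n^2}$ an \emph{$n$-chain} if $\norm{y_0}=1$, all $\norm{y_k}\ge\frac12$, and
\[
n(y_{k+1}-y_k)\in-\co\{\quan(y):\norm{y-y_k}\le2r/n\},\qquad0\le k<n^2.
\]
Whether an $n$-chain exists is decidable by quantifier elimination. If one exists for every $n$, the Arzel\`a--Ascoli theorem and upper semicontinuity yield a solution of \eqref{e:fluid} with $\norm{x(t)}\ge\frac12$ for all $t$.

If no $n$-chain exists for some $n$, then sampling shows that every solution from the unit sphere halves its norm by time $n$. By homogeneity, a solution of norm $\rho$ halves its norm within time $n\rho$, and its norm is at most $(1+rn)\rho$ meanwhile. This implies global asymptotic stability. Stability is therefore equivalent to the absence of $n$-chains for some $n$.
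\end{proof}

Our construction needs six dimensions and an angle strictly greater than $\pi/2$. We do not know whether mean-square boundedness is decidable for $2\le d\le5$, or for quantizers whose maximal angle is exactly $\pi/2$.

\end{document}
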